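\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\dMC}{\operatorname{dMC}}
\newcommand{\dMA}{\operatorname{dMA}}
\newcommand{\dCMA}{\operatorname{dCMA}}
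\newcommand{\dIMC}{\operatorname{dIMC}}
\newcommand{\dcal}{d^{\mathrm{cal}}}

\title{A Computational Dichotomy for Auditing\\ Distance to Multi-group Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A calibration audit is most convincing when it certifies that the predictor is close to one with no violations at all. \citet{DDHLS} asked for which multi-group notions such a distance can be audited efficiently. We study audits that must accept the ground truth and reject every predictor that is far from all perfect (possibly randomized) predictors. For these audits we classify all notions given by finitely many polynomial weight functions, with or without global calibration.

Polynomially many samples always suffice, but polynomial time does not. For notions that include global calibration, one weight function per group can be certified in polynomial time. Under the learning with errors (LWE) assumption, no two independent weight functions can. Without global calibration, a notion is hard exactly when it \emph{pins} the prediction on a population of identical individuals.

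In particular, small distance to multiaccuracy and to calibrated multiaccuracy can be certified and attained in polynomial time for every collection of groups. For degree-two multicalibration and every stronger notion, both tasks are intractable. Under a sparse-secret version of LWE, no efficient algorithm can even guarantee distance $1/2-\eps$, while the constant predictor guarantees $1/2$.
\end{abstract}

\tableofcontents

\section{Introduction}

Multicalibration requires a predictor to be calibrated on each of $k$ overlapping groups \citep{HKRR}. It is the top of a hierarchy that also contains low-degree multicalibration \citep{GKSZ}, calibrated multiaccuracy \citep{GHKRW,CGKR}, and multiaccuracy \citep{KGZ}. Suppose the groups are listed explicitly and each constraint may be violated by $\alpha$. Then every level of the hierarchy can be attained in time $\poly(k/\alpha)$.

For a single group, small violations have a geometric meaning: the predictor is close to a perfectly calibrated one \citep{BGHN}. \citet{DDHLS} showed that this meaning is lost once groups overlap. Even for multiaccuracy, the distance to a perfect predictor can exceed the worst-group violation by a factor exponential in $k$. They therefore proposed to audit the distance itself, and they observed that it has no spurious local minima, which suggests minimizing it directly. They also found obstacles. Several of their distances are discontinuous in the ground truth. Their continuous substitute, the distance to intersection multicalibration ($\dIMC$), needs $2^{\Omega(k)}$ samples. They left efficient auditing open even for multiaccuracy. Their work leads to two questions.
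\begin{center}\emph{
(1) For which multi-group notions can an efficient audit certify closeness to a perfect predictor?\\
(2) For which notions can an efficient algorithm find a predictor that is close to a perfect one?}
\end{center}
We answer the first question for all notions defined by finitely many polynomial weights. We answer the second for all of these notions that include global calibration, and for every notion named above. The boundary passes between calibrated multiaccuracy and degree-two multicalibration.

\subsection{Notation and Background}

Let $\CD$ be a distribution on $\CX\times\{0,1\}$ with $\CX$ finite, and let $p^*(x)=\E[y\mid x]$. Let $\CC=\{S_1,\dots,S_k\}$ be a collection of subsets of $\CX$. We assume $\CX\in\CC$; adding this group only increases the distances below. Write $c(x)\in\{0,1\}^k$ for the membership vector of $x$, and $V$ for the linear span of the indicators $\one_{S_i}$.

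The predictor under audit is a function $f:\CX\to[0,1]$. We compare it with \emph{randomized} predictors. Such a predictor outputs a random value $g\in[0,1]$ that is independent of $y$ given $x$. It is \emph{calibrated} if $\E[y\mid g]=g$.

\begin{definition}[Distance to a Weighted Notion]
Let $W$ be a linear space of real univariate polynomials. Following \citet{GKSZ}, call $g$ \emph{$W$-multicalibrated} if
\begin{equation}\label{eq:def}
\E\big[(p^*(x)-g)\,w(g)\,h(x)\big]=0\qquad\text{for all }w\in W,\ h\in V .
\end{equation}
Let $d_W(f)$ be the infimum of $\E|f(x)-g|$ over such $g$. Let $\dcal_W(f)$ be the infimum over those that are also calibrated.
\end{definition}

Let $\CP_r$ denote the polynomials of degree less than $r$. The distances to multiaccuracy, calibrated multiaccuracy, degree-$r$ multicalibration, and full multicalibration are
\[
\dMA=d_{\CP_1},\qquad \dCMA=\dcal_{\CP_1},\qquad \dMC^r=d_{\CP_r},\qquad \dMC=d_{\R[u]} .
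\]
\citet{DDHLS} require $g$ to be deterministic. Our distances are theirs after a uniform seed has been appended to $x$, so that points of the domain can be split. This can only decrease a distance, so our lower bounds hold for their definitions too. For $\dMA$ the two definitions coincide, because $g$ can be replaced by $\E[g\mid x]$.

\begin{definition}[Certifiers and Learners]
Let $d$ be one of these distances. A \emph{certifier} for $d$ receives $\eps$ and i.i.d.\ samples $(c(x),f(x),y)$, where it may read any number of bits of $f(x)$. With probability at least $2/3$, it must accept if $f=p^*$ and reject if $d(f)>\eps$. A \emph{learner} receives $\eps$ and samples $(c(x),y)$. With probability at least $2/3$, it must output a circuit computing some $f$ with $d(f)\le\eps$. Both must work for all $\CD$ and $\CC$. They are \emph{efficient} if they run in time $\poly(k/\eps)$, where the polynomial may depend on $W$.
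\end{definition}

Certification is the least one can ask of an audit for distance. Any error metric that vanishes at the ground truth, can be estimated efficiently, and bounds $d$ up to polynomial factors gives an efficient certifier.

In the LWE problem \citep{Regev}, one must distinguish uniform samples from $\Z_q^n\times\Z_q$ from samples $(a,\langle a,s\rangle+e)$. Here $a$ is uniform, $e$ is drawn from the discrete Gaussian $\chi$ of width $2\sqrt n$, and the secret $s$ is shared by all samples. We use the standard assumption with polynomial moduli, in the short-secret form of \citet{ACPS}.

\begin{assumption}[LWE]\label{as:lwe}
For every constant $c$ there is a modulus $n^c\le q\le\poly(n)$ for which polynomial-size circuits cannot solve LWE with $s\sim\chi^n$ with constant advantage.
\end{assumption}

We also use three facts from real algebraic geometry \citep[Sections 2.2 and 2.6]{BCR}.
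\begin{enumerate}
\item[(F1)] A set defined by a first-order formula over the reals is semialgebraic.
\item[(F2)] (\L ojasiewicz) Let $F,G$ be continuous semialgebraic functions on a compact semialgebraic set. If $G$ vanishes wherever $F$ does, then $|G|^N\le C|F|$ for some constant $C$ and integer $N\ge1$.
\item[(F3)] A positive semialgebraic function $\tau(\eps)$ on $(0,\eps_0)$ satisfies $\tau(\eps)>\eps^{c}$ for some $c$ and all small $\eps$.
\end{enumerate}
If $\dim W=r<\infty$, we write $\w(u)\in\R^r$ for the values at $u$ of a fixed basis of $W$.

\subsection{Summary of Contributions}

\paragraph{Pinning a Prediction.}
The complexity of a notion is decided by how it treats a population in which everybody has the same risk $v$.

\begin{definition}[Pinning]
A finitely supported random variable $u\in[0,1]$ is \emph{balanced at $v$} if $\E[(v-u)w(u)]=0$ for all $w\in W$. Let $J\subseteq[0,1]$ be a closed interval with $v$ strictly between its endpoints. We say that $W$ \emph{pins $v$ on $J$} if there is a \emph{witness} $w_0\in W$ with $w_0(v)>0$ such that every $J$-valued $u$ balanced at $v$ satisfies $(v-u)w_0(u)=0$ almost surely. When $J=[0,1]$ we say that $W$ \emph{pins} $v$.
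\end{definition}

Multiaccuracy pins nothing, since a fair choice between $v-t$ and $v+t$ is balanced. Any $W\supseteq\CP_2$ pins every $v$ with witness $1$, since balance gives $\E(v-u)^2=0$.

\paragraph{The Dichotomy.} Our main result is the following.

\begin{theorem}\label{thm:main}
Let $W$ be a linear space of polynomials. Under Assumption~\ref{as:lwe}:
\begin{enumerate}
\item $\dcal_W$ has an efficient certifier if and only if $\dim W\le1$. The same holds for efficient learners.
\item If $\dim W<\infty$, then $d_W$ has an efficient certifier if and only if $W$ pins no $v\in(0,1)$. In that case it also has an efficient learner.
\item If $W\supseteq\CP_2$, then $d_W$ has neither an efficient certifier nor an efficient learner.
\end{enumerate}
The algorithms are unconditional. The certifiers accept every intersection multicalibrated $f$, that is, every $f$ with $\E[y\mid c(x),f(x)]=f(x)$.
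\end{theorem}

Thus $\dMA$ and $\dCMA$ are tractable however the groups overlap, while $\dMC$ and all $\dMC^r$ with $r\ge2$ are not. In part 3 the hard groups are conjunctions of at most four binary attributes. Tractable spaces in part 2 exist in every dimension (Appendix~\ref{app:sym}).

\paragraph{No Progress Beyond the Constant Predictor.}
The predictor $f\equiv1/2$ is always within $1/2$ of $p^*$. A stronger assumption shows that this trivial guarantee is optimal.

\begin{assumption}[Sparse-secret LWE]\label{as:sparse}
For every constant $c$ and all sufficiently large constants $t$, there is a modulus $q\in[n^t,2n^t]$ for which circuits of size $n^{c\sqrt t}$ cannot solve LWE with constant advantage when $s$ is uniform among vectors in $\{0,\pm1\}^n$ with $t$ nonzero entries.
\end{assumption}

The attacks we know in this regime take time $n^{\Omega(t)}$. \citet{GVV} relate sparse secrets to standard LWE, but we do not claim that these parameters follow from Assumption~\ref{as:lwe}.

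\begin{theorem}\label{thm:half}
Fix $\eps>0$. Under Assumption~\ref{as:sparse}, no $\poly(k)$-time learner guarantees $\dMC^2(f)\le 1/2-\eps$, and no $\poly(k)$-time algorithm distinguishes $f=p^*$ from $\dMC^2(f)>1/2-\eps$. The same holds for $\dMC$.
\end{theorem}

So although the landscape of $\dMC$ has no spurious local minima, in the worst case no efficient method can descend it, gradient-based or otherwise.

\paragraph{The Barrier Is Computational.}
The lower bounds of \citet{DDHLS} are information-theoretic. Ours have a different source, as we show in Appendix~\ref{app:samples}.

\begin{proposition}\label{prop:samples}
For every $W$, both $d_W$ and $\dcal_W$ have a certifier and a learner that use $\poly(k/\eps)$ samples and unbounded time.
\end{proposition}

\paragraph{Techniques.}
Our hard instances contain a hidden function $h\in V$. Where $|h|$ is small, its sign determines $p^*$. Where $|h|$ is huge, $p^*=v$. The points of the first kind create a tiny bias in the direction $h$. The points of the second kind could absorb this bias by a tiny change in their predictions, but a notion that pins $v$ forbids that change. We use LWE to make the two kinds of points indistinguishable.

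Our algorithms first discard outliers. On what remains, polynomially many bias tests certify that $f$ is \emph{pointwise} close to a multiaccurate function. We then turn that function into an exact solution of any notion on the tractable side.

\subsection{Related Work}

The closest work is \citet{DDHLS}, which builds on \citet{BGHN}. \citet{DHIPT} study distance to multicalibration online, and \citet{Qiao} proves computational and statistical lower bounds for the distance to calibration of a single group. A recent line of work determines sample complexities when error is measured by constraint violations \citep{CLNR,LNR,Oko}. In particular, \citet{Oko} shows that estimating multicalibration error can be computationally harder than learning. In our setting the groups are explicit and their violations are easy to estimate.

Our reduction borrows from lower bounds for halfspaces with Massart noise. \citet{BRST} connected distributions on hidden parallel slabs to lattice problems. \citet{DK} mix such distributions with varying spacing, and \citet{DKMR} generate those mixtures from subexponentially hard LWE. Thin, slightly displaced central slabs with uninformative labels elsewhere appear in the statistical query bound of \citet{NT}. These works concern classification error. We need in addition that the constraints \eqref{eq:def} force a predictor to respond to the hidden structure. On the algorithmic side, we use the outlier removal of \citet{BFKV} and \citet{DV}, and the boosting argument of \citet{HKRR}.

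\section{Inauditability of Notions That Pin a Value}\label{sec:hard}

In Section~\ref{sec:rigid} we describe instances on which pinning makes the constraints rigid. In Section~\ref{sec:hide} we generate such instances from LWE. Sections~\ref{sec:hardproof} and~\ref{sec:half} prove the lower bounds. Implicit constants may depend on $W$, $v$, $J$ and $w_0$.

\subsection{Rigid Instances}\label{sec:rigid}

\begin{lemma}\label{lem:rigid}
Suppose that $\dim W<\infty$ and $W$ pins $v$ on $J=[\alpha,\beta]$ with witness $w_0$. There is an integer $N\ge1$ with the following property. Let $M,R\ge1$, let the support of $x$ be a disjoint union $A\cup B$, and let $h$ satisfy $h,h^{2N}\in V$. Assume that
\begin{itemize}
\item on $A$, we have $1\le|h|\le9$, with $p^*=\beta$ where $h>0$ and $p^*=\alpha$ where $h<0$;
\item on $B$, we have $M\le|h|\le RM$ and $p^*=v$.
\end{itemize}
Put $\eta=R^{2N}/M$. Then every $J$-valued $W$-multicalibrated $g$ satisfies
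\begin{enumerate}
\item[(a)] $\E|g-v|\ge\Omega(\Pr[A])-O(\eta)$;
\item[(b)] $\E|g-p^*|=O(\eta)$, provided that $w_0>0$ on $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma(u)=(v-u)\w(u)$ and $G(u)=|(v-u)w_0(u)|$. The convex hull of $\{(\gamma(u),G(u)):u\in J\}$ is compact. It is semialgebraic by Carath\'eodory's theorem and (F1). Pinning says that on this hull the last coordinate vanishes whenever all the others do. The hull contains the mean of $(\gamma(u),G(u))$ for every $J$-valued random variable $u$. Hence (F2) gives $C$ and $N$ such that every such $u$ satisfies
\begin{equation}\label{eq:loj}
(\E\, G(u))^N\le C\,\|\E\,\gamma(u)\| .
\end{equation}

Apply \eqref{eq:def} to $h^{2N}$. Since $|h|\le 9$ on $A$,
\[
\big\|\E[\gamma(g)h^{2N}\one_B]\big\|=\big\|\E[(p^*-g)\w(g)h^{2N}\one_A]\big\|=O(1).
\]
Let $Z=\E[h^{2N}\one_B]\le(RM)^{2N}$. If $Z>0$, apply \eqref{eq:loj} to the law of $g$ reweighted by $h^{2N}\one_B/Z$. This gives
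\[
\E[G(g)h^{2N}\one_B]=O(Z^{1-1/N})=O\big((RM)^{2N-2}\big),
\]
and the bound is trivial if $Z=0$. On $B$ we have $h^{2N}\ge M^{2N-1}|h|$, so
\begin{equation}\label{eq:B}
\E[G(g)\,|h|\,\one_B]=O(\eta).
\end{equation}
Now put $\varphi_x(u)=(p^*(x)-u)w_0(u)h(x)$. Applying \eqref{eq:def} to $w_0$ and $h$ and using \eqref{eq:B}, we get
\begin{equation}\label{eq:A}
\E[\varphi_x(g)\one_A]\le O(\eta).
\end{equation}
For $x\in A$, the function $\varphi_x$ is $O(1)$-Lipschitz and $\varphi_x(v)\ge w_0(v)\min\{v-\alpha,\beta-v\}>0$. Together with \eqref{eq:A} this gives (a).

Suppose that $w_0\ge c_0>0$ on $J$. On $A$, the value $p^*$ is an endpoint of $J$, so $(p^*-g)h\ge0$ and $\varphi_x(g)\ge c_0|p^*-g|$. On $B$ we have $G(g)|h|\ge c_0|p^*-g|$. Adding \eqref{eq:B} and \eqref{eq:A} gives (b).
\end{proof}

For $W=\CP_2$ we may take $N=2$, since \eqref{eq:loj} then follows from Cauchy--Schwarz.

\subsection{Hiding a Rigid Instance}\label{sec:hide}

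Viewed in the unit cube, LWE samples lie near a family of parallel hyperplanes. We encode a sign by a tiny shift and then dilate by a random factor. The dilation fixes the hyperplane through the origin, where the sign survives. It smears out all the others, where the sign is erased.

\begin{lemma}\label{lem:enc}
Let $M\ge10$, $q\ge M^2$ and $\ell\ge1$. A polynomial-time randomized map takes a sign $\sigma\in\{\pm1\}$ and a pair $(a_0,b_0)\in\Z_q^n\times\Z_q$ to a string $x$ of $O(n\log(\ell M))$ bits, with the following properties.
\begin{enumerate}
\item If $(a_0,b_0)$ is uniform, the law of $x$ does not depend on $\sigma$.
\item Let $s\in\Z^n\setminus\{0\}$ satisfy $\|s\|_1\le\ell$. There are an affine function $h$ of the bits, a number $\pi\ge1/(5\|s\|_2)$, and distributions $\mathcal O_{+},\mathcal O_{-},\mathcal N$ with
\[
1\le\sigma h\le9\ \text{ under }\mathcal O_\sigma,\qquad M\le|h|\le5\ell M\ \text{ under }\mathcal N,
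\]
such that the following holds. If $a_0$ is uniform and $b_0=\langle a_0,s\rangle+e$ for a fixed $|e|\le\ell$, then the law of $x$ is within total variation $O((n+\ell)/M)$ of $\pi\mathcal O_\sigma+(1-\pi)\mathcal N$.
\end{enumerate}
\end{lemma}

We describe the map with continuous random variables. Sampling them to polynomially many bits changes the law of $x$ negligibly.

\begin{proof}
Draw $u\in[0,1)^n$, $u'\in[0,1)$, $\xi\in[1/M,2/M]$ and $\mu\in[1,2]$ uniformly and independently. Set
\[
a=\frac{a_0+u}{q}\bmod1,\qquad b=\frac{b_0+u'}{q}+\sigma\xi\bmod 1,\qquad z=\frac{(a,b)}{\mu},
\]
where $(a,b)$ is represented in $Q=[-\frac12,\frac12)^{n+1}$. The string $x$ lists the first $\lceil\log_2(8\ell M)\rceil$ bits of each $z_i+\frac12$. If $(a_0,b_0)$ is uniform, then $(a,b)$ is uniform on $Q$ for either sign. This proves property 1.

\emph{Removing the LWE error.} In the setting of property 2, $a$ is uniform and $b\equiv\langle a,s\rangle+\sigma\xi+e'\pmod 1$, where $e'=(e+u'-\langle u,s\rangle)/q$. We have $|e'|\le3\ell/q$, and $\xi$ is independent of $(a,e')$. At a cost of $3\ell M/q\le3\ell/M$ in total variation, we may therefore take $e'=0$. Then $b-\langle a,s\rangle=j+\sigma\xi$ for an integer $j$. The linear function $t(z)=z_{n+1}-\sum_{i\le n}s_iz_i$ satisfies
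\[
t(z)=(j+\sigma\xi)/\mu .
\]
Let $h(x)$ be $4M$ times the value of $t$ at the rounded point. Then $|h(x)-4Mt(z)|\le1$. If $j=0$, this gives $1\le\sigma h\le9$. If $j\ne0$, then $2/5\le|t(z)|\le\ell$, so $M\le|h|\le5\ell M$.

\emph{The central slab.} Let $\pi=\Pr[j=0]$. It is the same for both signs, by the symmetry $(a,b,\sigma)\mapsto-(a,b,\sigma)$. We have $j=0$ whenever $|\langle a,s\rangle|\le1/4$. The variable $\langle a,s\rangle$ is symmetric and unimodal with variance $\|s\|_2^2/12$. By unimodality and Chebyshev's inequality,
\[
\pi\ge\frac{\Pr[\,|\langle a,s\rangle|\le\|s\|_2\,]}{4\|s\|_2}\ge\frac1{5\|s\|_2}.
\]
Let $\mathcal O_\sigma$ be the law of $x$ given $\sigma$ and $j=0$.

\emph{The other slabs.} Fix $\xi$ and $j\neq0$. Change variables from $(a,\mu)$ to $(z_1,\dots,z_n,t)$, which is a unimodular linear image of $z$. The part of the law of $z$ with index $j$ then has density
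\[
\rho_{\sigma,j}(z)=\frac{|j+\sigma\xi|^{n+1}}{|t(z)|^{n+2}}\;\one\big[\mu_\sigma\in[1,2],\ \mu_\sigma z\in Q\big],\qquad\mu_\sigma=\frac{j+\sigma\xi}{t(z)} .
\]
The ratio $\theta=\mu_-/\mu_+=(j-\xi)/(j+\xi)$ satisfies $|\theta-1|\le5/M$. Consider a draw with $\sigma=+1$ and $j\ne0$. If $\theta\mu\in[1,2]$ and $\theta\cdot(a,b)\in Q$, then
\[
\rho_{-,j}(z)=\theta^{n+1}\rho_{+,j}(z)\ge\big(1-5(n+1)/M\big)\rho_{+,j}(z).
\]
These two conditions fail only if $\mu$ or a coordinate of $(a,b)$ is within $O(1/M)$ of an end of its range. Each of these variables is uniform, using $s\ne0$ for $b$, so this has probability $O(n/M)$. Summing over $j\neq 0$ and averaging over $\xi$,
\[
\E_\xi\sum_{j\ne0}\int\min\{\rho_{+,j},\rho_{-,j}\}\ge1-\pi-O(n/M).
\]
For either sign, the part of the law with $j\ne0$ has mass $1-\pi$. The two parts therefore differ by $O(n/M)$ in total variation. Let $\mathcal N$ be the law of $x$ given $\sigma=+1$ and $j\ne0$.
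\end{proof}

\subsection{Proof of the Lower Bounds in Theorem~\ref{thm:main}}\label{sec:hardproof}

We first check that Lemma~\ref{lem:rigid} applies to each hard case. In part 2, $W$ pins some $v$ on $J=[0,1]$. In part 3, shrinking $W$ only decreases the distance, so we take $W=\CP_2$, $J=[0,1]$, $v=1/2$ and $w_0=1$.

In part 1 we may likewise assume that $W$ is spanned by two independent polynomials $w_0,w_1$. The rational function $w_1/w_0$ is not constant, so it has nonzero derivative at some $v\in(0,1)$ with $w_0(v)\ne0$. Assume $w_0(v)>0$. Then $\lambda=w_1-\frac{w_1(v)}{w_0(v)}w_0$ has a simple root at $v$. On a small interval $J$ around $v$, we have $w_0>0$, and $(v-u)\lambda(u)$ has a constant strict sign for $u\ne v$. So $W$ pins $v$ on $J$ with a positive witness. Our instances will have $p^*\in J$, and then every calibrated $g=\E[p^*\mid g]$ is $J$-valued.

\paragraph{The instance.}
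Write $J=[\alpha,\beta]$, and set $\ell=n^2$, $R=5\ell$ and $\eps=n^{-3}$. Let $M$ be a power of $n$ to be chosen, and take $q\ge M^2$ from Assumption~\ref{as:lwe}. We turn each input pair into an example. Draw $\sigma=+1$ with probability $(v-\alpha)/(\beta-\alpha)$, and $\sigma=-1$ otherwise. Obtain $x$ from Lemma~\ref{lem:enc}. Draw $y$ with mean $\beta$ if $\sigma=+1$, and with mean $\alpha$ otherwise. The real constants are hardwired to polynomially many bits.

The groups are the sets $\{x:x_i=1\text{ for all }i\in I\}$ with $|I|\le2N$. So $V$ contains every polynomial of degree at most $2N$ in the bits. For any fixed power $M$ and all large $n$, we have $k\le n^{3N}$. An efficient certifier or learner therefore uses at most $n^{c}$ examples, where $c\ge6$ does not depend on $M$. Choose $M$ so that $n^c(n+\ell)/M=o(1)$ and $R^{2N}/M=o(\eps)$.

If the input pairs are uniform, then $y$ is independent of $x$ and $p^*\equiv v$. Suppose instead that they are LWE samples. With probability $1-o(1)$, we have $0<\|s\|_1\le\ell$ and all errors are at most $\ell$ in absolute value. The examples are then jointly within total variation $o(1)$ of i.i.d.\ examples from a distribution $\CD_s$, in which $x\sim\pi\mathcal O_\sigma+(1-\pi)\mathcal N$. This distribution satisfies the hypotheses of Lemma~\ref{lem:rigid} with $\Pr[A]=\pi=\Omega(n^{-2})$ and $\eta=o(\eps)$.

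\paragraph{Certifiers.}
Run the certifier on $f\equiv v$. In the uniform case $f=p^*$, so it accepts. Under $\CD_s$, Lemma~\ref{lem:rigid}(a) shows that the distance of $f$ is $\Omega(n^{-2})>\eps$, so it rejects. This solves LWE with advantage $1/3-o(1)$.

\paragraph{Learners.}
In parts 1 and 3 the witness is positive on $J$. By Lemma~\ref{lem:rigid}(b), a successful learner under $\CD_s$ outputs $f$ with $\E|f-p^*|\le2\eps$. Since $\E\,p^*=v$,
\[
\E[(y-v)f]\ge\operatorname{Var}(p^*)-2\eps=\Omega(n^{-2}).
\]
In the uniform case this expectation is zero for every $f$. Estimating it from $n^6$ fresh examples solves LWE with constant advantage. \qed

\begin{remark}
For $\CP_2$, the proof uses \eqref{eq:def} only for $h$ and $h^4$, whose coefficients are bounded by $\poly(n)$. The lower bound therefore persists if $g$ may violate each group constraint by $k^{-\omega(1)}$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:half}}\label{sec:half}

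We prove the theorem with $4\eps$ in place of $\eps$. The idea is to encode each label many times, so that it almost always survives somewhere. Take $t$ large, $M=n^{t/2}$, $\ell=n$ and $R=5n$. By symmetry, the number $\pi\ge1/(5\sqrt t)$ in the proof of Lemma~\ref{lem:enc} is the same for all secrets in Assumption~\ref{as:sparse}. Set
\[
D=\lceil\ln(1/\eps)/\pi\rceil=O_\eps(\sqrt t),\qquad r_0=\lceil(1+\ln(1/\eps))/\eps\rceil,\qquad\nu=4r_0+2 .
\]
For large $t$ and $n$ we have $M\ge90DR^{2D}$.

To form an example, draw a uniform sign $\sigma$ and set $y=\one[\sigma=1]$. Let $x=(x^1,\dots,x^D)$ consist of encodings of $\sigma$ from $D$ fresh input pairs. The groups are the conjunctions of at most $2D\nu$ bits, so $k=n^{O_\eps(\sqrt t)}$. A $\poly(k)$-time algorithm uses $n^{O(\sqrt t)}$ examples, with an implicit constant independent of $t$. In the LWE case with $t$ large, we may therefore replace every encoding by the mixture of Lemma~\ref{lem:enc}, at total cost $o(1)$.

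Put $h_i=h(x^i)$, and let $r$ count the indices with $|h_i|\le9$. Then $r$ is binomial with parameters $D$ and $\pi$. So $\Pr[r=0]\le\eps$, and $\Pr[r>r_0]\le\eps$ by Markov's inequality. On $A=\{r\ge1\}$ we have $p^*=y$, and on $B=\{r=0\}$ we have $p^*=1/2$. Define the polynomials
\[
\Pi=\prod_ih_i^2,\qquad H=\Pi\sum_i\frac1{h_i} .
\]
Both $\Pi^\nu$ and $H$ lie in $V$. Let $g$ be $\CP_2$-multicalibrated.

We have $\Pi\le81(RM)^{2D-2}\le M^{2D-1}$ on $A$, and $\Pi\ge M^{2D}$ on $B$. Applying \eqref{eq:def} to $w(u)=u-\frac12$ and $\Pi^\nu$ gives
\[
M^{2D\nu}\,\E[(g-\tfrac12)^2\one_B]\le\E[(p^*-g)(g-\tfrac12)\Pi^\nu\one_A]\le M^{(2D-1)\nu}.
\]
Hence $\E[|g-\frac12|\one_B]\le M^{-\nu/2}$.

On $B$ we have $|H|\le D(RM)^{2D-1}\le M^{2D}$. On $A$ we have $\sigma\sum_i1/h_i\ge1/9-D/M\ge1/10$, and so $\sigma H\ge M^{2(D-r)}/10$. Applying \eqref{eq:def} to $w=1$ and $H$ gives
\[
\tfrac1{10}M^{2(D-r_0)}\,\E\big[|y-g|\,\one_{1\le r\le r_0}\big]\le\E[(p^*-g)H\one_A]=\E[(g-\tfrac12)H\one_B]\le M^{2D-\nu/2}.
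\]
Therefore $\E|y-g|\le2\eps+10/M\le3\eps$. It follows that every $f$ satisfies
\[
\E|f-y|\le\dMC^2(f)+3\eps .
\]
In particular, $f\equiv1/2$ has distance at least $1/2-3\eps$. Any $f$ of distance at most $1/2-4\eps$ has $\E|f-y|\le1/2-\eps$.

If the input pairs are uniform, then $p^*\equiv1/2$ and $\E|f-y|=1/2$ for every $f$. This expectation can be estimated from $O(1/\eps^2)$ fresh examples. So either algorithm in the theorem yields a distinguisher of size $n^{O(\sqrt t)}$, contradicting Assumption~\ref{as:sparse}. The claim for $\dMC$ follows from $\dMC\ge\dMC^2$. \qed

\section{Auditability of All Remaining Notions}\label{sec:easy}

One algorithm handles every tractable notion. In Section~\ref{sec:tests} we construct bias tests that certify pointwise closeness to multiaccuracy. In Section~\ref{sec:repair} we show that this suffices for an exact repair. The repair uses $p^*$, but it only witnesses the distance and is never computed. Section~\ref{sec:easyproof} combines the two steps.

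\subsection{Bias Tests That Certify Pointwise Closeness}\label{sec:tests}

Let $\tau\le\eps$ be a power of $1/2$. Divide $[0,1]$ into $1/\tau$ intervals $I$ of length $\tau$, with midpoints $v_I$. Put $\CX_I=f^{-1}(I)$ and $d=k/\tau$.

\begin{lemma}\label{lem:tests}
There is $\zeta=1/\poly(d)$ and a $\poly(d)$-time procedure that draws samples and outputs a set $K\subseteq\CX$ and a list $\Psi$ of functions $\CX\to[-1,1]$. Membership in $K$ and the functions in $\Psi$ are efficiently computable from $(c(x),f(x))$. With probability at least $1-e^{-d}$, the following hold.
\begin{enumerate}
\item $\Pr[K]\ge1-\eps$.
\item Suppose $|\E[(y-f)\psi]|\le\zeta$ for all $\psi\in\Psi$. Then there is $f_0:K\to\R$ such that, for every $I$, we have $|f_0-v_I|\le\tau$ on $K\cap\CX_I$ and $\E[(p^*-f_0)h\one_{K\cap\CX_I}]=0$ for all $h\in V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tilde c(x)\in\{0,1\}^d$ list the indicators of the sets $S_i\cap\CX_I$, and let $\tilde V$ be the span of these indicators. Draw a sample $T$ of $m$ points, and set
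\[
\Gamma=4d^2\ln(md)/\eps,\qquad\theta=\Gamma/m,\qquad\zeta=\tau/(12\Gamma^3).
\]
We choose $m=\poly(d)$ with $m\ge C\Gamma^2d^2$ for a large absolute constant $C$. This is possible because $\Gamma$ is logarithmic in $m$.

Write $\Sigma=\sum_{z\in T}\tilde c(z)\tilde c(z)^\top$ and $\kappa(z,x)=\tilde c(z)^\top\Sigma^+\tilde c(x)$. While some $z\in T$ has $\kappa(z,z)>\theta$, delete it from $T$ and recompute $\Sigma$. At the end, let
\[
K=\{x:\tilde c(x)\in\operatorname{im}\Sigma,\ \kappa(x,x)\le\theta\},\qquad\psi_z(x)=\one_K(x)\,\kappa(z,x)/\theta\quad(z\in T),
\]
and let $\Psi=\{\psi_z\}$. All remaining sample points lie in $K$, and $|\psi_z|\le1$ by Cauchy--Schwarz.

\emph{Few points are deleted.} The product of the nonzero eigenvalues of $\Sigma$ is a sum of principal minors, and hence an integer in $[1,(md)^d]$. A deletion either lowers the rank, or preserves it and multiplies this product by $1-\kappa(z,z)<e^{-\theta}$. So the number of deletions is at most $d+d^2\ln(md)/\theta\le\eps m/2$.

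\emph{Generalization.} As a subset of $\{0,1\}^d$, the set $K$ is defined by one quadratic inequality: add to $\Sigma^+$ a large multiple of the projection onto $\ker\Sigma$. Intersections of two sets defined by quadratic inequalities form a class of VC dimension $O(d^2)$. With probability at least $1-e^{-d}$, the frequency of every such set in the original sample is within $1/(4\Gamma)\le\eps/2$ of its probability. Assume this event. Property 1 follows.

\emph{Controlling all of $\tilde V$.} Let $h\in\tilde V$ satisfy $\max_K|h|=1$. For $x\in K$ we have $\tilde c(x)=\Sigma\Sigma^+\tilde c(x)$. This gives
\[
h(x)=\sum_{z\in T}h(z)\kappa(z,x),\qquad\text{and also}\qquad\sum_{z\in T}\kappa(z,x)^2=\kappa(x,x)\le\theta .
\]
The first identity says that $h\one_K=\theta\sum_zh(z)\psi_z$. Under the hypothesis of property 2, it follows that $|\E[(y-f)h\one_K]|\le\Gamma\zeta$.

Cauchy--Schwarz at a point with $|h(x)|=1$ gives $\sum_{z\in T}h(z)^2\ge1/\theta=m/\Gamma$. Each term is at most $1$, so at least $m/(2\Gamma)$ sample points lie in $K\cap\{h^2\ge1/(2\Gamma)\}$. This set therefore has probability at least $1/(4\Gamma)$, and $\E[|h|\one_K]\ge1/(6\Gamma^2)$. By homogeneity,
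\[
|\E[(y-f)h\one_K]|\le\tfrac\tau2\,\E[|h|\one_K]\qquad\text{for all }h\in\tilde V .
\]
By the Hahn--Banach theorem in $L^1$, there is $\phi:K\to[-\tau/2,\tau/2]$ with $\E[(y-f)h\one_K]=\E[\phi h\one_K]$ for all $h\in\tilde V$. Take $f_0=f+\phi$.
\end{proof}

\subsection{From Pointwise Closeness to an Exact Repair}\label{sec:repair}

Call a distribution \emph{$\tau$-flat at $v\in[0,1]$} if some function $f_0$ satisfies $|f_0-v|\le\tau$ and $\E[(p^*-f_0)h]=0$ for all $h\in V$. Taking $h=1$ shows that $|\E\,p^*-v|\le\tau$. We first treat notions without global calibration.

\begin{lemma}\label{lem:repair}
Suppose that $\dim W=r<\infty$ and $W$ pins no $v\in(0,1)$. There is $c\ge1$ such that the following holds for all small $\eps$. If a distribution is $\eps^c$-flat at $v$, then it has a $W$-multicalibrated $g$ with $\E|g-v|\le4\eps$.
\end{lemma}

\begin{proof}
If $v<\eps$, take $g=p^*$, for which $\E|p^*-v|\le\E\,p^*+v\le3\eps$. The case $v>1-\eps$ is symmetric. For the remaining $v$, consider the following statement.
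\begin{quote}
$\Phi(v,\delta,\tau)$: there is $\omega\in\R^r$ such that, for all $p\in[0,1]$ and all $t$ with $|t-v|\le\tau$, some random variable $g\in[0,1]$ satisfies $\E[(p-g)\w(g)]=(p-t)\,\omega$ and $\E|g-v|\le\delta$.
\end{quote}
It suffices to prove $\Phi(v,4\eps,\eps^c)$ for all $v\in[\eps,1-\eps]$. Indeed, using it at each $x$ with $p=p^*(x)$ and $t=f_0(x)$ gives $\E[(p^*-g)\w(g)h]=\omega\,\E[(p^*-f_0)h]=0$.

\emph{A single value.} Fix $v\in(0,1)$. Let $L$ be the span of $\w(u)$ over all $u\ne v$ that are atoms of some variable balanced at $v$. If $\w(v)\notin L$, then some $w_0\in W$ is positive at $v$ and vanishes at all these atoms, so $W$ pins $v$. Hence $\w(v)\in L$.

Mixtures of balanced variables are balanced, and so is the constant $v$. There is therefore a balanced variable with distinct atoms $u_0=v,u_1,\dots,u_s$ and masses $m_i>0$, such that $m_0\ge1-\eps$ and $\w(u_1),\dots,\w(u_s)$ span $L$. Put $\bar\w=\sum_{i\ge0}m_i\w(u_i)\in L$, and write $\bar\w=\sum_{i\ge1}\lambda_i\w(u_i)$. Balance gives, for every $p$,
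\[
\sum_{i\ge0}m_i(p-u_i)\w(u_i)=(p-v)\,\bar\w .
\]
Choose $\rho>0$ with $|u_i-v|\ge2\rho$ for all $i\ge1$, and define
\[
a_i=(1-\eps)\cdot\begin{cases}
m_i\,\dfrac{p-t}{p-v}&\text{if }|p-v|\ge\rho,\\[6pt]
m_i-\dfrac{(t-v)\lambda_i}{p-u_i}&\text{if }|p-v|<\rho\text{ and }i\ge1,\\[6pt]
m_0&\text{if }|p-v|<\rho\text{ and }i=0 .
\end{cases}
\]
In either range of $p$, we have $\sum_ia_i(p-u_i)\w(u_i)=(p-t)(1-\eps)\bar\w$.

Every denominator is at least $\rho$ in absolute value. So $a_i\to(1-\eps)m_i$ uniformly in $p$ as $t\to v$. Thus there is $\tau_v\in(0,\eps]$ such that $|t-v|\le\tau_v$ implies $a_i\ge0$, $\sum_ia_i\le1$ and $a_0\ge1-3\eps$. Let $g=u_i$ with probability $a_i$, and $g=p$ otherwise. This proves $\Phi(v,3\eps,\tau_v)$.

\emph{Uniformity.} The same construction proves $\Phi(v',4\eps,\tau_v/2)$ whenever $|v'-v|<\tau_v/2$. By compactness,
\[
\tau(\eps)=\sup\{\tau\le1:\ \Phi(v,4\eps,\tau)\text{ holds for all }v\in[\eps,1-\eps]\}
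\]
is positive. By Carath\'eodory's theorem, the variable $g$ in $\Phi$ may be assumed to have at most $r+2$ atoms. So $\tau(\eps)$ is semialgebraic by (F1), and (F3) gives $\tau(\eps)>\eps^c$.
\end{proof}

With global calibration we cannot move predictions to distant values, because each value must be the mean label of the points that receive it. For one weight function, two nearby values are enough.

\begin{lemma}\label{lem:repaircal}
Let $W$ be spanned by one nonzero polynomial $w$, and let $\eps$ be small. If a distribution is $\eps^4$-flat at $v$, then it has a calibrated, $W$-multicalibrated $g$ with $\E|g-v|\le10\eps$.
\end{lemma}

\begin{proof}
Write $p=p^*(x)$ and $\tau=\eps^4$. If $\E|p-v|\le10\eps$, take $g=p$. Otherwise, since $|\E\,p-v|\le\tau$, the positive and negative parts satisfy $\E(p-v)_\pm\ge4.5\eps$. In particular $v\in[4\eps,1-4\eps]$. Throughout, note that the output $g=p$ contributes nothing to any constraint.

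\textbf{Case 1: $w$ has a complex root $u$ with $|u-v|\le\eps^2$.} For small $\eps$ this root is real, and it lies in $[0,1]$. The numbers $P_\pm=\E(p-u)_\pm$ are at least $4\eps$ and differ by at most $2\eps^2$. By symmetry assume $P_+\ge P_-$. If $p\le u$, output $u$. If $p>u$, output $u$ with probability $P_-/P_+\ge1-\eps$, and $p$ otherwise. This predictor is calibrated, satisfies $(p-g)w(g)=0$ identically, and has $\E|g-v|\le2\eps$.

\textbf{Case 2: there is no such root.} Normalize $w(v)=1$ and let $u_\pm=v\pm\tau$. Factoring $w$ shows that $w(u_\pm)=1+O(\eps^2)\in[1-\eps,1+\eps]$. Put $\rho(x)=(1-3\eps)(p-f_0(x))$. Points with $\rho(x)=0$ output $p$. For the other points, to \emph{route $x$ to $u\in\{u_-,u_+\}$} means to output $u$ with probability
\[
a=\frac{\rho(x)}{(p-u)\,w(u)},
\]
and $p$ otherwise. This is a valid probability in two situations.
\begin{itemize}
\item If $\rho(x)>0$ and $u=u_-$, or $\rho(x)<0$ and $u=u_+$, then $0<(p-f_0)/(p-u)\le1$. So $a\in[0,1]$.
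\item If $|p-v|\ge\eps$, then $(p-f_0)/(p-u)\in[1-\eps,1+\eps]$ for both choices of $u$. So $a\in[1-5\eps,1]$.
\end{itemize}
Any valid routing has $\E[(p-g)w(g)\mid x]=\rho(x)$, and is therefore $W$-multicalibrated. It also has $\E|g-v|\le6\eps$, because points with $|p-v|<\eps$ stay within $\eps$ of $v$ whatever they output.

It remains to arrange calibration. Let $\beta_\pm=\E[\rho(x)\one\{x\text{ is routed to }u_\pm\}]$. Then $\beta_++\beta_-=\E\,\rho=0$, and for every function $\phi$,
\[
\E[(p-g)\phi(g)]=\sum_\pm\phi(u_\pm)\,\beta_\pm/w(u_\pm).
\]
So it suffices to achieve $\beta_+=0$.

Let $g_1$ route the points with $\rho>0$ to $u_-$ and those with $\rho<0$ to $u_+$. It has $\beta_+\le0$. Let $g_2$ agree with $g_1$ where $|p-v|<\eps$, and make the opposite choice elsewhere. For $g_2$,
\[
\frac{\beta_+}{1-3\eps}\ge\E[(p-f_0)\one_{p-v\ge\eps}]-(\eps+\tau)\ge(4.5\eps-\eps-\tau)-(\eps+\tau)>0 .
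\]
All the quantities above are linear under mixtures. Some mixture of $g_1$ and $g_2$ therefore has $\beta_+=0$.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:main}}\label{sec:easyproof}

Fix a tractable notion. In the calibrated case we may assume $\dim W=1$, since enlarging $W$ increases the distance. We may also assume that $\eps$ is small. Let $\tau=\poly(\eps)$ be a power of $1/2$ below the flatness threshold of Lemma~\ref{lem:repair} or Lemma~\ref{lem:repaircal}.

The certifier runs Lemma~\ref{lem:tests}. From fresh samples, it estimates $\E[(y-f)\psi]$ to within $\zeta/8$ for every $\psi\in\Psi$. It accepts if all the estimates are at most $\zeta/2$ in absolute value. In time $\poly(d)=\poly(k/\eps)$, both steps succeed with probability at least $1-2e^{-d}$. Assume that they do.

\paragraph{Completeness.} Each $\psi$ is a function of $(c(x),f(x))$. If $\E[y\mid c(x),f(x)]=f(x)$, then all the biases vanish and the certifier accepts. This includes $f=p^*$.

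\paragraph{Soundness.} Suppose the certifier accepts. By Lemma~\ref{lem:tests}, the conditional distribution on each $K\cap\CX_I$ of positive mass is $\tau$-flat at $v_I$. On each such set, use the predictor given by the appropriate repair lemma. Outside $K$, use $p^*$. The constraints \eqref{eq:def} and the calibration constraints $\E[(p^*-g)\phi(g)]=0$ hold on every part of this partition, so they hold for $\CD$. Moreover,
\[
\E|f-g|\le\Pr[x\notin K]+\tau/2+10\eps\le12\eps .
\]
Rescaling $\eps$ gives an efficient certifier.

\paragraph{Learning.} Start from $f\equiv1/2$ and run the certifier, with fresh samples each time. If it rejects, it has found $\psi\in\pm\Psi$ with $\E[(y-f)\psi]\ge\zeta/4$. Replace $f$ by $f+\zeta\psi/4$, clipped to $[0,1]$. This lowers $\E(f-y)^2$ by at least $\zeta^2/16$, so the certifier accepts after at most $16/\zeta^2$ updates. The total failure probability is $\poly(d)e^{-d}\le1/3$ for small $\eps$. The final predictor is computed by a circuit of polynomial size, and soundness bounds its distance. \qed

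\section{Conclusions and Future Work}

With explicit groups, every level of the multi-group hierarchy is tractable when error is measured by constraint violations. Measuring error by distance splits the hierarchy in two. A practitioner can efficiently train a predictor and certify that it is close to perfect calibrated multiaccuracy. Under LWE, adding any further independent polynomial weight rules out every efficient error metric that vanishes at the ground truth and polynomially bounds the distance.

Several questions remain. Our certifiers are one-sided: they may reject a predictor that has small distance but is not intersection multicalibrated. We have not optimized their polynomial running times. For spaces $W$ that pin a value only through witnesses with roots in $[0,1]$, we classify certification but not learning. Finally, it would be valuable to derive the threshold $1/2$ of Theorem~\ref{thm:half} from standard LWE.

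\begin{thebibliography}{99}

\bibitem[Applebaum et~al.(2009)]{ACPS}
Applebaum, B., Cash, D., Peikert, C., and Sahai, A. (2009). Fast cryptographic primitives and circular-secure encryption based on hard learning problems. In \emph{CRYPTO}.

\bibitem[B{\l}asiok et~al.(2023)]{BGHN}
B{\l}asiok, J., Gopalan, P., Hu, L., and Nakkiran, P. (2023). A unifying theory of distance from calibration. In \emph{STOC}.

\bibitem[Blum et~al.(1998)]{BFKV}
Blum, A., Frieze, A., Kannan, R., and Vempala, S. (1998). A polynomial-time algorithm for learning noisy linear threshold functions. \emph{Algorithmica}, 22.

\bibitem[Bochnak et~al.(1998)]{BCR}
Bochnak, J., Coste, M., and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.

\bibitem[Bruna et~al.(2021)]{BRST}
Bruna, J., Regev, O., Song, M.~J., and Tang, Y. (2021). Continuous LWE. In \emph{STOC}.

\bibitem[Casacuberta et~al.(2025)]{CGKR}
Casacuberta, S., Gopalan, P., Kanade, V., and Reingold, O. (2025). How global calibration strengthens multiaccuracy. arXiv:2504.15206.

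\bibitem[Collina et~al.(2026)]{CLNR}
Collina, N., Lu, J., Noarov, G., and Roth, A. (2026). The sample complexity of multicalibration. arXiv:2604.21923.

\bibitem[Derhake et~al.(2025)]{DDHLS}
Derhake, N., Devic, S., Hansen, D., Liu, K., and Sharan, V. (2025). Auditability and the landscape of distance to multicalibration. arXiv:2509.16930.

\bibitem[Diakonikolas and Kane(2022)]{DK}
Diakonikolas, I. and Kane, D.~M. (2022). Near-optimal statistical query hardness of learning halfspaces with Massart noise. In \emph{COLT}.

\bibitem[Diakonikolas et~al.(2022)]{DKMR}
Diakonikolas, I., Kane, D.~M., Manurangsi, P., and Ren, L. (2022). Cryptographic hardness of learning halfspaces with Massart noise. arXiv:2207.14266.

\bibitem[Dunagan and Vempala(2004)]{DV}
Dunagan, J. and Vempala, S. (2004). Optimal outlier removal in high-dimensional spaces. \emph{Journal of Computer and System Sciences}, 68.

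\bibitem[Dwork et~al.(2025)]{DHIPT}
Dwork, C., Hays, C., Immorlica, N., Perdomo, J.~C., and Tankala, P. (2025). From fairness to infinity: Outcome-indistinguishable (omni)prediction in evolving graphs. In \emph{COLT}.

\bibitem[Gopalan et~al.(2023)]{GHKRW}
Gopalan, P., Hu, L., Kim, M.~P., Reingold, O., and Wieder, U. (2023). Loss minimization through the lens of outcome indistinguishability. In \emph{ITCS}.

\bibitem[Gopalan et~al.(2022)]{GKSZ}
Gopalan, P., Kim, M.~P., Singhal, M.~A., and Zhao, S. (2022). Low-degree multicalibration. In \emph{COLT}.

\bibitem[Gupte et~al.(2022)]{GVV}
Gupte, A., Vafa, N., and Vaikuntanathan, V. (2022). Continuous LWE is as hard as LWE \& applications to learning Gaussian mixtures. In \emph{FOCS}.

\bibitem[H\'ebert-Johnson et~al.(2018)]{HKRR}
H\'ebert-Johnson, U., Kim, M.~P., Reingold, O., and Rothblum, G. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. In \emph{ICML}.

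\bibitem[Kim et~al.(2019)]{KGZ}
Kim, M.~P., Ghorbani, A., and Zou, J. (2019). Multiaccuracy: Black-box post-processing for fairness in classification. In \emph{AIES}.

\bibitem[Lu et~al.(2026)]{LNR}
Lu, J., Noarov, G., and Roth, A. (2026). Calibrated multiaccuracy: Deterministic and randomized sample complexity. arXiv:2611.03305.

\bibitem[Nasser and Tiegel(2022)]{NT}
Nasser, R. and Tiegel, S. (2022). Optimal SQ lower bounds for learning halfspaces with Massart noise. arXiv:2201.09818.

\bibitem[Okoroafor(2026)]{Oko}
Okoroafor, P. (2026). The sample complexity of multicalibration with an ERM oracle. arXiv:2610.14363.

\bibitem[Qiao(2026)]{Qiao}
Qiao, M. (2026). Computational and statistical hardness of calibration distance. arXiv:2603.18391.

\bibitem[Regev(2009)]{Regev}
Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. \emph{Journal of the ACM}, 56.

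\end{thebibliography}

\appendix
\section{Deferred Proofs}

\subsection{Proof of Proposition~\ref{prop:samples}}\label{app:samples}

Since $\CX\in\CC$, every distance we consider is at most $\dMC$, so it suffices to treat $\dMC$. Assume that $\eps$ is a power of $1/2$, and bin the values of $f$ into intervals $I$ of length $\eps$.

Fix $I$, and put $b(x)=\Pr[x]\,(p^*(x)-v_I)$ for $x\in\CX_I$. Given $a:\CX_I\to[0,1]$, let $g$ output $v_I$ with probability $a(x)$, and $p^*(x)$ otherwise. If $\sum_xa(x)b(x)h(x)=0$ for all $h\in V$, then $g$ is multicalibrated on $\CX_I$. Its cost is $\E[|g-v_I|\one_{\CX_I}]=\sum_x(1-a(x))|b(x)|$.

Let $\bar h$ denote $h$ clipped to $[-1,1]$. By linear programming duality, the least cost is
\[
\max_{h\in V}\sum_x\min\{|b(x)|,\,b(x)h(x)\}\le\sup_{h\in V}\sum_xb(x)\bar h(x)\le2\max_H\Big|\sum_{x\in H\cap\CX_I}b(x)\Big|,
\]
where $H$ ranges over the sets $\{h\ge0\}$ with $h\in V$. The last step uses $\bar h=\int_0^1(\one_{h\ge t}-\one_{-h\ge t})\,dt$. Summing over $I$,
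\[
\dMC(f)\le2\eps+2\sum_I\max_H\big|\E[(y-f)\one_{H\cap\CX_I}]\big| .
\]
So $\dMC(f)\le4\eps$ if all these biases are at most $\eps^2$. The sets $H$ have VC dimension at most $k$, so $\poly(k/\eps)$ samples estimate all the biases to within $\eps^2/8$. Now proceed as in Section~\ref{sec:easyproof}, with $\Psi=\{\one_{H\cap\CX_I}\}$ and $\zeta=\eps^2$. \qed

\subsection{Tractable Notions of Every Dimension}\label{app:sym}

Let $W$ be spanned by $(u-\frac12)^{2i}$ for $0\le i<r$, and fix $v\in(0,1)$. Suppose $w\in W$ satisfies $(v-u)w(u)\ge0$ on $[0,1]$. Then $w\ge0$ near $0$ and $w\le0$ near $1$. Since $w(u)=w(1-u)$, it vanishes near $0$, and hence identically.

It follows that the origin is interior to the convex hull of $\{(v-u)\w(u):u\in[0,1]\}$. Every $u\in[0,1]$ is then an atom of some variable balanced at $v$, so no witness exists. By Theorem~\ref{thm:main}, $d_W$ has an efficient certifier for every $r$. Under Assumption~\ref{as:lwe}, $\dcal_W$ has none once $r\ge2$.

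\end{document}
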